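\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{charter}
\usepackage[round, authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ri}{\mathrm{ri}}

\begin{document}

\title{On the Proportion of Sufficient Statistics for Which the MLE Exists in the $p_1$ Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{RPF10} enumerated the observable sufficient statistics of three versions of the Holland--Leinhardt $p_1$ model on at most five nodes, and recorded for how many of them the maximum likelihood estimate (MLE) exists. We determine the asymptotics of these counts. With zero, constant and edge-dependent reciprocation, the number of statistics on $n$ nodes is asymptotic to an explicit constant times $n^{2n-2}$, $n^{2n-1/4}$ and $6^{-n}n^{3n-3/2}$, respectively. The proportion for which the MLE exists tends to $e^{-2}$, $e^{-2}$ and $e^{-12}$. In the edge-dependent model, almost every array that passes the obvious counting tests is observable, and almost every nonexistent MLE is explained by a zero count. The same proof shows that almost every candidate array of color degrees is realized by an edge-coloring of the complete graph, provided there are at least three colors.\\

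\noindent {\bf Keywords}: Asymptotic enumeration, Degree sequences, Holland--Leinhardt $p_1$ model, Marginal polytope, Reciprocation, Zonotope.
\end{abstract}

\section{Introduction}

\cite{HL81} introduced the $p_1$ model, an exponential family of directed graphs in which each node has its own tendency to send and to receive edges, and edges may tend to be returned. The model is usually fitted to a single network, and the MLE need not exist. \cite{RPF10} characterized existence geometrically for three versions of the model. For $n\le 5$ nodes they also counted the observable values of the sufficient statistic, and the values at which the MLE exists. At $n=5$ the resulting proportions are $3.5\%$, $3.6\%$ and $0$.

We ask what becomes of these numbers as $n$ grows. Our main result, Theorem~\ref{thm:main}, answers this for all three versions: the proportions tend to $e^{-2}$, $e^{-2}$ and $e^{-12}$. Reciprocation affects the counts in two different ways. A single reciprocity parameter multiplies the number of statistics by a factor of order $n^{7/4}$, although the new coordinate has a range of order $n^2$. With one reciprocity parameter per node, all constraints other than the obvious ones become asymptotically irrelevant (Theorem~\ref{thm:real}).

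Section~\ref{sec:model} fixes the notation and reviews earlier work. Section~\ref{sec:count} contains the results and their proofs, and ends with a comparison with the exact counts.

\section{The $p_1$ model: notation and sufficient statistics}\label{sec:model}

A \emph{network} on $n$ nodes is an $n\times n$ matrix $X$ with $0/1$ entries and zero diagonal. Its row sums $a_i$ and column sums $b_j$ form the \emph{degree vector} $d(X)=(a,b)$, and we call $X$ a \emph{realization} of $d(X)$. We write $M_i(X)=\sum_j X_{ij}X_{ji}$ for the number of mutual dyads at node $i$, and $M(X)=\frac12\sum_i M_i(X)$ for their total number. Under the $p_1$ model the probability of $X$ is proportional to
\[
\exp\Big(\sum_{i\ne j}(\theta+\alpha_i+\beta_j)X_{ij}+\sum_{i<j}\rho_{i,j}X_{ij}X_{ji}\Big).
\]
The three versions and their sufficient statistics are:
\begin{enumerate}
\item $\rho_{i,j}=0$, with statistic $d$;
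\item $\rho_{i,j}=\rho$ (\emph{constant reciprocation}), with statistic $(d,M)$;
\item $\rho_{i,j}=\rho+\rho_i+\rho_j$ (\emph{edge-dependent reciprocation}), with statistic $(d,M_1,\dots,M_n)$.
\end{enumerate}
In the third version it is convenient to use the \emph{census} $D$, where $D_{i,s}$ is the number of $j\neq i$ for which $(X_{ij},X_{ji})$ equals the state $s\in\{00,10,01,11\}$. The census and the sufficient statistic are affine functions of each other.

A value of the statistic is \emph{observable} if some network attains it. The convex hull of the observable values is the \emph{marginal polytope}. The MLE exists exactly when the observed value lies in its relative interior \citep{BN78,RPF10}.

In the first two versions we call a statistic \emph{degenerate} if some $a_i$ or $b_j$ equals $0$ or $n-1$. In the third we call it degenerate if the census has a zero entry. A degenerate statistic lies on the relative boundary, so its MLE does not exist. \citet[Section 3.3.1]{RPF10} separate such evident failures from less visible ones, and we shall measure both kinds.\\

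\noindent{\bf Remark.} Each statistic is counted once, however many networks produce it. Our proportions therefore describe the marginal polytope and are not probabilities under a fixed parameter. For asymptotics of the latter kind, see \cite{RPF13} on the $\beta$-model, \cite{YLZ16} on the case $\rho_{i,j}=0$, and \cite{FTY26} on estimation with reciprocation.

\subsection{Enumeration of degree sequences}

The out-degree vectors of the orientations of a graph are equinumerous with its spanning forests \citep{St80,KW81}. Forests were counted asymptotically by \cite{Re59} for complete graphs and by \cite{Sta13} for complete bipartite graphs. Our count for $\rho_{i,j}=0$ is a variant of these results. The main contributions of this paper concern the two models with reciprocation, for which we know of no earlier asymptotic enumeration.

The closest precedent is \cite{St91}, who counted the degree sequences of labeled undirected graphs by means of a zonotope. With reciprocation the marginal polytope is a Minkowski sum of tetrahedra, and his method does not apply directly. It is also NP-hard to maximize $M$ for a given $d$ \citep{JZT15}, and to decide whether prescribed color degrees can be realized by a $3$-edge-coloring of a complete graph \citep[Lemma 5]{DGM09}. With two colors, realizability is easy to decide but rare. For example, \cite{BDGJS23} show that the proportion of nonincreasing sequences in $\{0,\dots,n-1\}^n$ that are graphic has order $n^{-1/4}$. Theorem~\ref{thm:real} shows that for labeled nodes and three or more colors, realizability is typical.

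\section{Counting Sufficient Statistics in $p_1$ Models}\label{sec:count}

Throughout, $n$ is large. A probability is \emph{negligible} if it is $O(n^{-A})$ for every fixed $A$.

\subsection{Geometric preliminaries}

We use the following formula of \cite{St80,St91}. Its second half follows from his expression for the Ehrhart polynomial by reciprocity \citep{Ma71}.

\begin{theorem}\label{thm:stanley}
Let $Z$ be the Minkowski sum of the segments $[0,v]$ over a finite family of integer vectors $v$. For a linearly independent subfamily $S$, let $h(S)$ be the greatest common divisor of the maximal minors of the matrix with columns $S$, with $h(\emptyset)=1$. Then $Z$ contains $\sum_S h(S)$ integer points, and $\ri(Z)$ contains $\sum_S(-1)^{\dim Z-|S|}h(S)$.
\end{theorem}

We also use a standard fact about sections \citep[Theorem 6.8]{Ro70}.
\begin{itemize}
\item[(S)] A point $(d,y)$ is in the relative interior of a polytope if and only if $d$ is in the relative interior of its projection and $y$ is in the relative interior of the section above $d$.
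\end{itemize}

Let $H_n$ be the bipartite graph with a vertex $i$ for each row, a vertex $j'$ for each column, and the edges $ij'$ with $i\ne j$. Let $G$ be a connected subgraph of $H_n$, and consider the networks whose ones lie on edges of $G$. Let $\D(G)$ be the set of their degree vectors, and let $\D^\circ(G)$ consist of those in the relative interior of $\mathrm{conv}\,\D(G)$. For an integer matrix $c$ and $d\in\D(G)$, put
\[
W_c(d)=\max\langle c,X\rangle-\min\langle c,X\rangle ,
\]
where $X$ ranges over the realizations of $d$ on $G$. For a spanning subgraph $U$ of $G$, let $k(U)+1$ be its number of components. If $U$ has exactly one cycle, let $c(U)$ be the alternating sum of $c$ around that cycle, which is defined up to sign.

\begin{lemma}\label{lem:zono}
Let $F$ range over the spanning forests of $G$, and $U$ over its spanning subgraphs with exactly one cycle. Then
\begin{align*}
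|\D(G)|&=\sum_F 1, & \sum_{d\in\D(G)}W_c(d)&=\sum_U|c(U)|,\\
|\D^\circ(G)|&=\sum_F(-1)^{k(F)}, & \sum_{d\in\D^\circ(G)}W_c(d)&=\sum_U(-1)^{k(U)}|c(U)|.
\end{align*}
\end{lemma}

\begin{proof}
Suppose that $G$ has $\nu$ vertices. The zonotope $Z$ generated by the vectors $e_i+e_{j'}$, $ij'\in G$, has dimension $\nu-1$. The incidence matrix of $G$ is totally unimodular, so $\D(G)$ is the set of integer points of $Z$. The independent subfamilies are the forests, and each has $h=1$. Theorem~\ref{thm:stanley} gives the identities on the left.

If all cycles have alternating sum zero, then $W_c=0$ and the identities on the right are trivial. Otherwise the zonotope $Z_c$ generated by the vectors $(e_i+e_{j'},c_{ij})$ has dimension $\nu$. Its independent subfamilies are the forests, with $h=1$, and the subgraphs $U$ with $c(U)\neq0$. For the latter, a unimodular column operation turns one generator on the cycle into $(0,\pm c(U))$, so $h(U)=|c(U)|$.

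By total unimodularity, the section of $Z_c$ above $d\in\D(G)$ is a segment of length $W_c(d)$ with integer endpoints. It has positive length if $d\in\D^\circ(G)$. Hence $Z_c$ has $\sum_{\D(G)}(W_c+1)$ integer points, and by (S) its relative interior has $\sum_{\D^\circ(G)}(W_c-1)$. Now apply Theorem~\ref{thm:stanley}, noting that $F$ has $\nu-1-k(F)$ edges and $U$ has $\nu-k(U)$. The forest terms cancel by the identities on the left.
\end{proof}

\subsection{How often the MLE exists}

Put
\[
\kappa=\frac{\Gamma(3/4)}{2\sqrt{3\pi}}=0.1995\ldots,\qquad \sigma=\big(2e^{-1/e}-1\big)^2=0.1477\ldots
\]

\begin{theorem}\label{thm:main}
As $n\to\infty$, the number of observable sufficient statistics is asymptotic to the expression in the second column below. The proportion of them for which the MLE exists, and the proportion that are not degenerate, converge to the values in the last two columns.
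\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{|c|c|c|c|}
\hline
\rho_{i,j} & \text{Observable statistics} & \text{MLE exists} & \text{Not degenerate}\\
\hline\hline
0 & e^{-1}\,n^{2n-2} & e^{-2} & \sigma\\
\rho & \kappa e^{-1}\,n^{2n-1/4} & e^{-2} & \sigma\\
\rho+\rho_i+\rho_j & \tfrac12 e^3\sqrt{5/\pi}\;6^{-n}\,n^{3n-3/2} & e^{-12} & e^{-12}\\
\hline
\end{array}
\]
\end{theorem}

We prove the three rows in turn.

\subsubsection{The case $\rho_{i,j}=0$}

Write $\D=\D(H_n)$ and $\D^\circ=\D^\circ(H_n)$. Along with the first row we prove a weighted version, which is needed for the second. Let $\eta_1,\dots,\eta_n,\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and define
\begin{equation}\label{eq:c}
c_{ij}=\one\{\xi_j>\eta_i\},\qquad \overline W(d)=\EE\, W_c(d).
\end{equation}

\begin{proposition}\label{prop:weights}
We have $|\D|\sim e^{-1}n^{2n-2}$ and $\sum_{d\in\D}\overline W(d)\sim\kappa e^{-1}n^{2n-1/4}$. Whether $d$ is given weight $1$ or weight $\overline W(d)$, the share of $\D^\circ$ in the total weight tends to $e^{-2}$, and the share of the nondegenerate vectors tends to $\sigma$.
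\end{proposition}

\begin{proof}
\emph{Step 1: the weight of a cycle.} Almost surely $c_{ij}=1+\xi_j-\eta_i-\{\xi_j-\eta_i\}$, where braces denote the fractional part. In an alternating sum around a cycle of length $2\ell$, only the fractional parts survive. Those on a path of $2\ell-1$ edges are independent and uniform, because each edge of the path brings in a new variable. By the central limit theorem and uniform integrability, $g(\ell)=\EE|c(U)|$ satisfies
\[
g(\ell)\sim\sqrt{2/\pi}\,\sqrt{2\ell/12}=\sqrt{\ell/(3\pi)}.
\]
Also $g(\ell)\le\ell$. We give each forest weight $1$, and each subgraph with exactly one cycle, of length $2\ell$, weight $g(\ell)$.

\emph{Step 2: complete bipartite graphs.} Fix $v\ge0$, and let $n_1,n_2\le n$ satisfy $n_1+n_2=2n-v$. For either class of subgraphs, let $S_k=S_k(n_1,n_2)$ be the total weight of the members that span $K_{n_1,n_2}$ and have $k+1$ components. For forests,
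\[
S_0=\tau:=n_1^{n_2-1}n_2^{n_1-1}\sim(en)^{-v}n^{2n-2}.
\]
There are $(n_1)_\ell(n_2)_\ell/(2\ell)$ cycles of length $2\ell$, where $(x)_\ell$ is a falling factorial. By the matrix-tree theorem, the number of spanning forests rooted at the vertices of such a cycle is $\ell(n_1+n_2-\ell)\,\tau/(n_1n_2)^\ell$. Thus, for the second class,
\[
S_0=\tau\sum_{\ell\ge2}g(\ell)\,\frac{n_1+n_2-\ell}{2}\,\frac{(n_1)_\ell(n_2)_\ell}{(n_1n_2)^\ell}
\sim\frac{\tau n^{7/4}}{\sqrt{3\pi}}\int_0^\infty\sqrt x\,e^{-x^2}dx=\kappa n^{7/4}\tau .
\]
Here we used dominated convergence: the last fraction in the sum is at most $e^{-\ell(\ell-1)/n}$, and is asymptotic to $e^{-\ell^2/n}$ for $\ell=O(\sqrt n)$. In both classes it follows that
\begin{equation}\label{eq:ratio}
S_0(n_1-r,n_2-s)\sim(en)^{-r-s}S_0(n_1,n_2)\quad\text{for fixed } r,s.
\end{equation}
We claim that
\begin{equation}\label{eq:Sk}
S_k\le 12^kS_0/k!\quad\text{for all }k,\qquad S_k/S_0\to1/k!\quad\text{for fixed }k.
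\end{equation}

For the bound we count additions of a bridge, as in \cite{MSW05}. A set of $u\le n$ vertices is joined to its complement by at least $(n-v)u-u^2/2\ge nu/3$ edges of $K_{n_1,n_2}$. So if a subgraph has $V$ vertices outside a largest component, at least $nV/6$ edges join distinct components. Adding one of them preserves the class and the weight, and each resulting subgraph arises at most $2n$ times. Since $V\ge k$, we get $S_k\le12S_{k-1}/k$. The same count shows that subgraphs with $V>L$ contribute at most $12S_{k-1}/L$ to $S_k$.

Now fix $k$ and $L$, and consider the subgraphs with $V\le L$. Those with a cycle outside the largest component are obtained from a forest with $k+1$ components by adding one of at most $L^2$ edges, and have weight at most $L$. They contribute $O(\tau)=o(n^{7/4}\tau)$. The others contribute
\[
\sum_{r+s\le L}\binom{n_1}{r}\binom{n_2}{s}\phi_k(r,s)\,S_0(n_1-r,n_2-s),
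\]
where $\phi_k(r,s)$ counts the spanning forests of $K_{r,s}$ with $k$ components. Divide by $S_0$, use \eqref{eq:ratio}, and let first $n$ and then $L$ tend to infinity. Every tree has two proper $2$-colorings, so the exponential formula gives the limit
\[
\sum_{r,s}\frac{\phi_k(r,s)e^{-r-s}}{r!\,s!}=\frac1{k!}\Big(2\sum_{u\ge1}\frac{u^{u-2}e^{-u}}{u!}\Big)^k=\frac1{k!}.
\]
The last equality is the classical evaluation $\sum_u u^{u-2}e^{-u}/u!=1/2$. This proves \eqref{eq:Sk}.

\emph{Step 3: removing a matching.} Let $G$ be $H_n$ with $v$ vertices deleted. It is some $K_{n_1,n_2}$ minus a matching with $n-O(1)$ edges. By symmetry, the analogue of $S_k$ for $G$ is obtained by multiplying the weight of each subgraph of $K_{n_1,n_2}$ by the probability that it avoids a uniformly random matching of that size.

Let $\Delta=\lceil n/\sqrt{\log n}\,\rceil$. At most $2n\cdot2^n(en)^{2n-\Delta}$ subgraphs have at most $2n$ edges and a vertex of degree at least $\Delta$, and their total weight is $o(\tau)$. For fixed $k$ and $j$, every other subgraph counted in $S_k$ contains $(1+o(1))(2n)^j/j!$ matchings with $j$ edges. Each of these lies in the random matching with probability $(1+o(1))n^{-j}$. By the Bonferroni inequalities, the avoidance probability tends to $e^{-2}$ uniformly.

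Lemma~\ref{lem:zono}, \eqref{eq:Sk} and dominated convergence now show that $\D(G)$ has total weight asymptotic to $e^{-2}\cdot e\cdot S_0$, and $\D^\circ(G)$ has total weight asymptotic to $e^{-2}\cdot e^{-1}\cdot S_0$. Taking $v=0$ proves every assertion except the last.

\emph{Step 4: degenerate vectors.} Divide the $4n$ degeneracy conditions into two kinds. The conditions $a_i=0$ and $b_j=n-1$ are of the first kind, and $a_i=n-1$ and $b_j=0$ are of the second. A set of conditions is consistent unless it has two conditions on one row or one column, or conditions of the same kind on a row $i$ and a column $j\ne i$. Hence, for fixed $v$, there are $(\gamma_v+o(1))n^v$ consistent sets of size $v$, where $\sum_v\gamma_vx^v=(2e^x-1)^2$.

A consistent set fixes all entries in $v$ rows and columns and leaves the other entries free. The vectors satisfying it therefore correspond, with their weights, to $\D(G)$ for a graph $G$ as in Step 3. Their share of the total weight is asymptotic to $(en)^{-v}$. By the Bonferroni inequalities, the share satisfying no condition tends to $\sum_v\gamma_v(-1/e)^v=\sigma$.
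\end{proof}

\subsubsection{The case $\rho_{i,j}=\rho$}

Let $R(d)$ be the number of distinct values of $M$ on the realizations of $d$. We show that it can be replaced by the mean range $\overline W(d)$ of a linear function.

\begin{proposition}\label{prop:R}
For all but $O(n^{2n-10})$ vectors $d\in\D$, we have $R(d)=\overline W(d)+O(n^{5/3}\log n)$, with an absolute implied constant.
\end{proposition}

This gives the second row of Theorem~\ref{thm:main}. Indeed, there are $R(d)\le n^2$ observable statistics above $d$. By (S), the MLE exists for none of them if $d\notin\D^\circ$, and for all but at most two if $d\in\D^\circ$. Since $\overline W\le n^2$, $|\D|=O(n^{2n-2})$ and $5/3<7/4$, replacing these numbers by $\overline W(d)$ causes a total error of $o(n^{2n-1/4})$. Proposition~\ref{prop:weights} then applies.

The proof needs a way to correct degrees with few changes. The next lemma is the sparsity bound for acyclic flows \citep[see][]{KL98}, stated for networks.

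\begin{lemma}\label{lem:flow}
Let $X$ and $V$ be networks and let $\Delta=\|d(X)-d(V)\|_1$. There is a realization of $d(X)$ that differs from $V$ in at most $4n\sqrt\Delta$ entries, all of which are entries where $X$ differs from $V$.
\end{lemma}

\begin{proof}
Draw an arc $i\to j'$ if $X_{ij}-V_{ij}=1$, and an arc $j'\to i$ if $X_{ij}-V_{ij}=-1$. Delete directed cycles until none is left. This preserves the net outflow of every vertex, so changing $V$ on the remaining arcs gives a realization of $d(X)$. Number the $2n$ vertices so that all arcs point forward. At most $\Delta$ arcs leave each initial segment, so the lengths of the arcs add up to at most $2n\Delta$. Thus at most $2n\sqrt\Delta$ arcs are longer than $\sqrt\Delta$. There are no parallel arcs, so at most $2n\sqrt\Delta$ have length at most $\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
We call a quantity \emph{small} if it is $O(n^{5/3}\log n)$, and write $\approx$ for equality up to a small error.

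\emph{Step 1: regular degree vectors.} Put $y_i=a_i$, $z_j=n-1-b_j$ and $m=2\lceil n^{1/3}\rceil$. Sort the rows by $y_i$, breaking ties by index, and cut them into \emph{groups} of $m$ consecutive rows, with fewer than $m$ left over. Group the columns in the same way by $z_j$. A \emph{block} is the product of a row group and a column group. Only $O(nm)$ entries lie in no block.

A labeling of the rows by numbers $\eta_i$ and of the columns by numbers $\xi_j$ is \emph{balanced} if, in every group and for every $r$, the $r$-th smallest label is within $m^{-1/2}\log n$ of $r/m$. We call $d$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] for every $t\in[0,n]$, both $\#\{i: y_i\le t\}$ and $\#\{j: z_j\le t\}$ are within $\sqrt n\log n$ of $t$;
\item[(R2)] for every $i$, at most $20n^{2/3}$ indices $j$ satisfy both $|y_i-z_j|\le2n^{5/6}$ and $|y_j-z_i|\le2n^{5/6}$;
\item[(R3)] the labeling $\eta_i=z_i/n$, $\xi_j=y_j/n$ is balanced.
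\end{enumerate}
If $(y,z)$ is uniform on $\{0,\dots,n-1\}^{2n}$, each condition fails with negligible probability, by the Hoeffding and Chernoff bounds and a union bound. For (R2), condition on $(y_i,z_i)$. For (R3), note that the row groups depend only on $y$ and the row labels only on $z$, and conversely for the columns. Hence only $O(n^{2n-10})$ vectors are not regular. From now on $d\in\D$ is regular.

\emph{Step 2: linearizing $M$.} The \emph{band} is the union of the blocks that contain an entry with $|y_i-z_j|\le n^{5/6}$. By (R1), $y$ and $z$ vary by $O(\sqrt n\log n)$ within a row group and a column group, respectively. So all entries of the band have $|y_i-z_j|\le2n^{5/6}$, and there are $O(n^{11/6})$ of them. By (R2), the number of pairs for which both $(i,j)$ and $(j,i)$ lie in the band is small.

Let $Y_{ij}=\one\{y_i>z_j\}$ for all $i,j$. By (R1), the row and column sums of $Y$ are within $O(\sqrt n\log n)$ of $a_i$ and $b_j$. For every realization $X$ of $d$, therefore,
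\[
\sum_{i,j}|Y_{ij}-X_{ij}|\,|y_i-z_j|=\sum_{i,j}(Y_{ij}-X_{ij})(y_i-z_j)=O(n^{5/2}\log n).
\]
Consequently,
\begin{equation}\label{eq:band}
\text{every realization of $d$ differs from $Y$ in a small number of entries outside the band.}
\end{equation}
With $E=X-Y$ we have
\[
M(X)=\tfrac12\sum_{i,j}Y_{ij}Y_{ji}+\langle Y^\top,E\rangle+\tfrac12\sum_{i,j}E_{ij}E_{ji}.
\]
The last sum is small, by \eqref{eq:band} and the bound on pairs in the band. So for any two realizations $X,X'$,
\begin{equation}\label{eq:lin}
M(X)-M(X')\approx\langle Y^\top,X-X'\rangle .
\end{equation}
Observe that $Y^\top$ is the matrix $\one\{\xi_j>\eta_i\}$ for the labeling in (R3).

\emph{Step 3: all balanced labelings give the same range.} Let $k_{IJ}(X)$ be the number of ones of $X$ in the block $I\times J$, divided by $m$. Define
\[
Q=\max_X\sum_{I,J}k_{IJ}(X)\big(m-k_{IJ}(X)\big),
\]
the maximum being over the realizations of $d$. We claim that
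\begin{equation}\label{eq:Q}
W_c(d)\approx Q\quad\text{whenever $c_{ij}=\one\{\xi_j>\eta_i\}$ for a balanced labeling.}
\end{equation}

Let $r_i,s_j\in\{1,\dots,m\}$ be the ranks of the labels within their groups, with ties broken arbitrarily. On the blocks, let $\delta_{ij}\in\{1,\dots,m\}$ be congruent to $s_j-r_i$ modulo $m$, and put
\[
\tilde c_{ij}=\one\{s_j>r_i\}=1+\frac{s_j-r_i-\delta_{ij}}m,\qquad \psi_{ij}=\frac{m+1}{2m}-\frac{\delta_{ij}}m .
\]
Elsewhere put $\tilde c=\psi=0$. In a block, $c_{ij}\ne\tilde c_{ij}$ forces $|s_j-r_i|\le2\sqrt m\log n$, which holds for a fraction $O(n^{-1/6}\log n)$ of the entries. So $c$ and $\tilde c$ differ in a small number of entries of the band. On the blocks, $\tilde c-\psi$ is a bounded function of the row plus a bounded function of the column. Together with \eqref{eq:band}, these facts give
\[
\langle c,X-X'\rangle\approx\langle\tilde c,X-X'\rangle\approx\langle\psi,X-X'\rangle
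\]
for all realizations $X,X'$ of $d$.

In each block, $\delta$ is a Latin square. If $k$ is an integer, the $km$ largest entries of $\psi$ in a block add up to $k(m-k)/2$, and the $km$ smallest add up to $-k(m-k)/2$. Between integers the extreme sums are linear in $k$, while $k(m-k)$ is concave. Hence $|\langle\psi,X\rangle|\le Q/2$ for every realization, which is the upper bound in \eqref{eq:Q}.

For the lower bound, take $X$ attaining $Q$. By the rounding lemma of \cite{Ba75}, there is an integer matrix $(k'_{IJ})$ whose entries, row sums and column sums differ by less than $1$ from those of $(k_{IJ}(X))$. Let $V^+$ have its ones in $I\times J$ where $\delta_{ij}\le k'_{IJ}$, and let $V^-$ have them where $\delta_{ij}>m-k'_{IJ}$. Both matrices are zero outside the blocks. Then
\[
\langle\psi,V^\pm\rangle=\pm\tfrac12\sum_{I,J}k'_{IJ}(m-k'_{IJ})=\pm Q/2+O(n^2/m).
\]
Each row of $V^\pm$ in the group $I$ has a sum within $m+1$ of the average of $a_i$ over $I$. Because the rows were sorted, the ranges of $a_i$ in the various groups add up to at most $n$. The same holds for the columns, so the row and column sums of $V^\pm$ are at $\ell_1$ distance $O(nm)$ from $d$. Erase the diagonal and apply Lemma~\ref{lem:flow}. This yields realizations $X^\pm$ of $d$ that differ from $V^\pm$ in $O(n\sqrt{nm})=O(n^{5/3})$ entries. Thus $\langle\psi,X^+-X^-\rangle\approx Q$, which proves \eqref{eq:Q}.

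The random labeling in \eqref{eq:c} is balanced except with negligible probability. By \eqref{eq:lin} and \eqref{eq:Q},
\begin{equation}\label{eq:range}
\overline W(d)\approx Q\approx\max M-\min M ,
\end{equation}
with the extremes taken over the realizations of $d$.

\emph{Step 4: almost all intermediate values occur.} Use the labeling in (R3). Partition each block into \emph{quads}, the $2\times2$ submatrices with ranks $\{r,r+m/2\}\times\{s,s+m/2\}$ for $1\le r,s\le m/2$. The alternating sum of $\tilde c$ on a quad is $\one\{s>r\}-\one\{s\le r\}=\pm1$.

Call a quad \emph{switchable} in a $0/1$ matrix if it is a $2\times2$ permutation matrix there. Switching it, that is, complementing its four entries, preserves all row and column sums. On the two diagonals of a quad, $\delta$ takes two values that differ by $m/2$. The number of switchable quads of $V^+$ in $I\times J$ is therefore
\[
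\tfrac m2\min(k'_{IJ},m-k'_{IJ})\ \ge\ \tfrac12k'_{IJ}(m-k'_{IJ}).
\]
From these quads, discard those outside the band. Their number is small, because $Y$ has no switchable quad, while $V^+$ differs from $Y$ in a small number of entries outside the band. Also discard those with an entry $(i,j)$ such that
\[
(j,i)\text{ is in the band},\quad\text{or}\quad X^+_{ij}\ne V^+_{ij},\quad\text{or}\quad X^+_{ji}\ne Y_{ji},\quad\text{or}\quad Y_{ji}\ne\tilde c_{ij}.
\]
Their number is small by Steps 2 and 3. Up to a small error, at least $Q/2$ quads remain. They are switchable in $X^+$, their transposes lie outside the band, and $X^+_{ji}=\tilde c_{ij}$ for each of their entries $(i,j)$. Switching one of them thus changes $M$ by exactly $\pm1$, regardless of which of the others have been switched.

If fewer than $2n$ quads remain, then $Q$ is small, and so are $R(d)$ and $\overline W(d)$ by \eqref{eq:range}. Otherwise fix $2n$ of them. Let $\mathcal F$ be the set of realizations of $d$ that agree with $X^+$ on these quads and their transposes. Suppose that $l$ of the quads have effect $-1$. From any $X\in\mathcal F$, switching then produces every integer value of $M$ in $[M(X)-l,\ M(X)+2n-l]$.

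Given any realization of $d$, overwrite the $16n$ specified entries by those of $X^+$, and apply Lemma~\ref{lem:flow} to $X^+$ and the resulting network. This gives a member of $\mathcal F$ after $O(n^{3/2})$ changes. So $\mathcal F$ contains networks $X'$ and $X''$ at which $M$ is within $O(n^{3/2})$ of its minimum and its maximum. As in the proof of Lemma~\ref{lem:flow}, their difference splits into directed cycles, each of length at most $2n$. Applying these cycles one at a time leads from $X'$ to $X''$ within $\mathcal F$, and changes $M$ by at most $2n$ at each step. The intervals attached to consecutive networks intersect, so every integer between $M(X')$ and $M(X'')$ is attained. Hence $R(d)\approx\max M-\min M$, and \eqref{eq:range} completes the proof.
\end{proof}

\subsubsection{The case $\rho_{i,j}=\rho+\rho_i+\rho_j$}

Let $\Sigma$ be a set of $q$ states with an involution $s\mapsto\bar s$. A \emph{$\Sigma$-network} $G$ assigns a state $G(i,j)$ to each ordered pair of distinct nodes, with $G(j,i)=\overline{G(i,j)}$. Its census is $D_{i,s}=\#\{j: G(i,j)=s\}$. We treat two settings together:
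\begin{enumerate}
\item[(I)] $\Sigma=\{00,10,01,11\}$ and the involution exchanges $10$ and $01$, which is the $p_1$ model;
\item[(II)] $q\ge3$ is fixed and $\bar s=s$ for all $s$, so that $G$ is an edge-coloring of $K_n$, not necessarily proper.
\end{enumerate}
An $n\times q$ array $D$ of nonnegative integers is \emph{admissible} if its rows sum to $n-1$, its column sums satisfy $T_s=T_{\bar s}$, and $T_s$ is even whenever $s=\bar s$. Every census is admissible.

\begin{theorem}\label{thm:real}
In both settings, all but a fraction $o(1)$ of the admissible arrays $D$ have the following two properties.
\begin{enumerate}
\item[(i)] $D$ is the census of a $\Sigma$-network.
\item[(ii)] If all its entries are positive, $D$ lies in the relative interior of the convex hull of all censuses.
\end{enumerate}
\end{theorem}

The third row of Theorem~\ref{thm:main} follows from this theorem and the last assertion of the next lemma.

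\begin{lemma}\label{lem:adm}
Let the rows of $D$ be independent and uniform among the nonnegative integer vectors with sum $n-1$, and let $\mathcal A$ be the event that $D$ is admissible. Then $1/\PP(\mathcal A)=O(n^{3/2})$, and $\PP(\mathcal A\mid D_i)=O(\PP(\mathcal A))$ uniformly in the row $D_i$. In setting (I), the number of admissible arrays is asymptotic to $\frac12e^3\sqrt{5/\pi}\,6^{-n}n^{3n-3/2}$, and the proportion with no zero entry tends to $e^{-12}$.
\end{lemma}

\begin{proof}
In setting (II), a row has each of its $2^{q-1}$ possible parity patterns with probability $2^{1-q}+o(1)$. Given the other rows, exactly one pattern makes $D$ admissible. So $\PP(\mathcal A)\to2^{1-q}$, which suffices.

In setting (I), let the row sums be $N\in\{n-1,n-5\}$, and put $\zeta=D_{1,10}-D_{1,01}$. Then
\[
\PP(\zeta=k)=\big\lfloor(N-|k|+2)^2/4\big\rfloor\Big/\tbinom{N+3}3,\qquad |k|\le N.
\]
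This law is symmetric and unimodal, with largest atom $O(1/n)$. Summation by parts shows that its characteristic function satisfies $|\varphi(t)|=O(1/(n|t|))$ on $[-\pi,\pi]$. The variable $\zeta/n$ is bounded and converges in law to the difference of two coordinates of a uniform point of the $3$-simplex. That limit has a density and variance $1/10$. For each fixed $\epsilon>0$, it follows that $|\varphi|$ is bounded away from $1$ on $\epsilon/n\le|t|\le\pi$. Near zero, $\varphi(t)=1-(1+o(1))n^2t^2/20+O(n^4t^4)$. Hence, for $r\in\{n-1,n\}$,
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\varphi^r\ \sim\ \frac1{2\pi}\int_{-\pi}^{\pi}|\varphi|^r\ \sim\ \sqrt{5/\pi}\;n^{-3/2}.
\]
By Fourier inversion, this is the asymptotic value of $\PP(T_{10}=T_{01})$, and it is an asymptotic upper bound for that probability given one row.

Except with exponentially small probability, $N-D_{i,10}-D_{i,01}$ is odd for some $i$. In that case $T_{11}$ is equally likely to be even or odd, given the columns $10$ and $01$. For $N=n-1$, the parity condition on $T_{00}$ follows from the other conditions. Thus $\PP(\mathcal A)\sim\frac12\sqrt{5/\pi}\,n^{-3/2}$, and we multiply by $\binom{n+2}3^n\sim e^3(n^3/6)^n$. To count positive arrays, subtract $1$ from every entry. Then $N=n-5$ and $T_{11}$ again has a prescribed parity, so the same probability is multiplied by $\binom{n-2}3^n\sim e^{-9}(n^3/6)^n$.
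\end{proof}

The main ingredient of Theorem~\ref{thm:real} is a rule for drawing the state of a dyad that gives each node the right census on average. The lower bound in the next lemma is what makes errors correctable, and it requires $q\geq 3$.

\begin{lemma}\label{lem:kernel}
For $x,y$ in the open probability simplex on $\Sigma$, there is a probability vector $K(x,y)$ such that
\[
K_s(x,y)=K_{\bar s}(y,x),\qquad K_s(x,y)\ge x_sy_{\bar s}/q,
\]
and $\EE_y K_s(x,y)=x_s$ when $y$ is uniform on the simplex.
\end{lemma}

\begin{proof}
For $r\ge2$ and $a,b\in(0,1)$, let $h_r(a,b)=1$ if $a+b\ge1$, and otherwise let
\[
h_r(a,b)=1-\Big(\frac{1-a-b}{(1-a)(1-b)}\Big)^{r-2}.
\]
This function is symmetric and takes values in $[0,1]$. The fraction equals $1-ab/((1-a)(1-b))$, so $h_r(a,b)\ge ab$ for $r\ge3$. If $b$ has density $(r-1)(1-b)^{r-2}$, then
\begin{equation}\label{eq:h}
\EE\, h_r(a,b)=1-\frac{r-1}{(1-a)^{r-2}}\int_0^{1-a}(1-a-b)^{r-2}\,db=a.
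\end{equation}

Choose a uniformly random ordering $s_1,\dots,s_q$ of $\Sigma$, and put $x^{(k)}=x_{s_k}/(x_{s_k}+\dots+x_{s_q})$. For $k=1,\dots,q-1$ in turn, stop and output $s_k$ with probability $h_{q-k+1}(x^{(k)},y^{(k)})$. If no stop occurs, output $s_q$. Let $L_s(x,y)$ be the probability of the output $s$.

For uniform $y$ and a fixed ordering, the $y^{(k)}$ are independent, and $y^{(k)}$ has the density above with $r=q-k+1$. By \eqref{eq:h}, the output is then $s_k$ with probability $x^{(k)}\prod_{l<k}(1-x^{(l)})=x_{s_k}$. The orderings that begin with $s$ give $L_s(x,y)\ge x_sy_s/q$. Finally, $L$ is symmetric in $x,y$ and equivariant under permutations of $\Sigma$. Hence $K(x,y)=L(x,\bar y)$, where $\bar y_s=y_{\bar s}$, has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $x_1,\dots,x_n$ be independent uniform points of the simplex. Given these points, draw the rows $D_i\sim\mathrm{Multinomial}(n-1,x_i)$ and the states $G_0(i,j)\sim K(x_i,x_j)$, $i<j$, all independently. Unconditionally, $D$ has the law in Lemma~\ref{lem:adm}. We shall modify $G_0$ until its census is $D$.

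The \emph{core} $C$ consists of the nodes $i$ with $x_{i,s}\ge1/(2q)$ for all $s$. Each node belongs to it with probability $2^{1-q}$. Let $A_{i,s}$ and $B_{i,s}$ count the nodes $j$ in $C$ and outside $C$, respectively, with $G_0(i,j)=s$. Put $\mu=(n-1)x_{i,s}$. Given $x_i$, both $D_{i,s}$ and $A_{i,s}+B_{i,s}$ are binomial with mean $\mu$, and $A_{i,s}$ is binomial with mean at least $2^{-q}q^{-2}\mu$. Except with negligible probability, each of the three is within $n^{0.01}(1+\sqrt\mu)$ of its mean. Moreover, $\PP(D_{i,s}=k)=O(1/n)$ uniformly in $k$.

From these facts, the lower bound on $K$, and Chernoff bounds, we obtain a constant $\epsilon=\epsilon(q)>0$ for which the following hold except with negligible probability.
\begin{enumerate}
\item[(a)] $|A_{i,s}+B_{i,s}-D_{i,s}|\le n^{0.6}$ for all $i,s$.
\item[(b)] If $D_{i,s}\ge n^{0.1}$, then $A_{i,s}\ge\epsilon D_{i,s}$ and $B_{i,s}\le(1-\epsilon)D_{i,s}$. Otherwise $B_{i,s}\le2n^{0.1}$.
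\item[(c)] $|C|\ge\epsilon n$. For all distinct $u,v\in C$ and all states $s,t$, at least $\epsilon n$ nodes $w\in C$ have $G_0(u,w)=s$ and $G_0(v,w)=t$.
\item[(d)] $D$ has $O(n^{0.1})$ entries below $n^{0.1}$, and $O(n^{0.8})$ entries below $n^{0.8}$.
\end{enumerate}
Now condition on $\mathcal A$, so that $D$ is a uniform admissible array. By Lemma~\ref{lem:adm}, (a)--(d) still fail with negligible probability. Since $q\ge3$, two given entries of a row take given values with unconditional probability $O(n^{-2})$, and by the same lemma this remains true given $\mathcal A$. So, with probability $1-O(n^{-0.2})$, we also have:
\begin{enumerate}
\item[(e)] Each node $i$ has at most one \emph{scarce} state, meaning a state $s$ with $D_{i,s}<n^{0.4}$.
\end{enumerate}
We deduce (i) and (ii) from (a)--(e) and admissibility.

\emph{Step 1: dyads outside the core.} Consider each dyad of nodes outside $C$ for which $D_{i,G_0(i,j)}<n^{0.1}$ for at least one ordering $(i,j)$ of its ends. Give $(i,j)$ a state $t$ such that $t$ is not scarce at $i$ and $\bar t$ is not scarce at $j$. Such a state exists by (e), because $q\ge3$. By (b) and (d), this changes $O(n^{0.2})$ dyads.

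For $i\notin C$, let $B'_{i,s}$ be the new value of $B_{i,s}$, and put $r_{i,s}=D_{i,s}-B'_{i,s}$. There are three cases. If $D_{i,s}<n^{0.1}$, then $B'_{i,s}=0$. If $n^{0.1}\le D_{i,s}<n^{0.4}$, then $B'_{i,s}\le B_{i,s}<D_{i,s}$. Otherwise $B'_{i,s}\le(1-\epsilon)D_{i,s}+O(n^{0.2})<D_{i,s}$. Hence
\begin{equation}\label{eq:res}
r_{i,s}\ge0,\qquad r_{i,s}>0\ \text{ if }D_{i,s}>0,\qquad \sum_sr_{i,s}=|C|.
\end{equation}

\emph{Step 2: dyads with one end in the core.} By (a), $|r_{i,s}-A_{i,s}|\le2n^{0.6}$. For each $i\notin C$ and each $s$ with $A_{i,s}>r_{i,s}$, select $A_{i,s}-r_{i,s}$ dyads of state $s$ from $i$ to $C$. Reassign the selected dyads so that $i$ has exactly $r_{i,t}$ dyads of each state $t$ to $C$. This makes $O(n^{1.6})$ changes, and the census becomes correct outside $C$.

We spread these changes over the core as follows. First treat the $O(n^{0.8})$ nodes that have an entry below $n^{0.8}$, with arbitrary selections. Every other node has $A_{i,s}\ge\epsilon n^{0.8}$ for all $s$. At any time only $O(n^{0.7})$ core nodes have been involved in $n^{0.9}$ or more changes, so the later selections can avoid them. Let $E$ be the current census minus $D$. After this step $E$ vanishes outside $C$, and
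\begin{equation}\label{eq:E}
\max_{u,s}|E_{u,s}|=O(n^{0.9}),\qquad\sum_{u,s}|E_{u,s}|=O(n^{1.6}).
\end{equation}

\emph{Step 3: dyads inside the core.} The array $D$ calls for $T_s$ dyads of type $\{s,\bar s\}$ if $s\ne\bar s$, and for $T_s/2$ if $s=\bar s$. By admissibility these are well-defined integers with sum $\binom n2$. They differ from the current numbers by $O(n^{1.6})$. By (c), the core contains at least $\epsilon^2n^2/2$ dyads of each type. We can thus reach the required numbers by changing $O(n^{1.6})$ dyads in $C$, always avoiding the $O(n^{0.7})$ nodes already involved in $n^{0.9}$ of these changes. Now all column sums of $E$ vanish, and \eqref{eq:E} still holds.

Fix a state $s_0$. While some column $t\ne s_0$ of $E$ is nonzero, choose $u,v$ with $E_{u,t}<0<E_{v,t}$. Choose $w\in C$ such that $(u,w)$ has state $s_0$ and $(v,w)$ has state $t$, and exchange these two states. The census of $w$ is unchanged, $|E_{u,t}|$ and $|E_{v,t}|$ each drop by one, and the only other column affected is $s_0$.

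By \eqref{eq:E}, there are $O(n^{1.6})$ exchanges, and each node serves as $u$ or $v$ in $O(n^{0.9})$ of them. We never choose a node as $w$ once it has served in that role $n^{0.9}$ times, which excludes $O(n^{0.7})$ nodes. Each node is then incident with only $O(n^{0.9})$ changed dyads inside $C$, so (c) always supplies a suitable $w$. At the end the column $s_0$ vanishes too, because the rows of $E$ sum to zero. The resulting network $G$ has census $D$, which proves (i). It also satisfies (c) with $\epsilon/2$ in place of $\epsilon$.

\emph{Step 4: the relative interior.} Suppose that all entries of $D$ are positive, and that a linear function with coefficients $\gamma_{i,s}$ attains its maximum over all censuses at $D$. We must show that it is constant. Changing one dyad of $G$ cannot increase it, so
\begin{equation}\label{eq:opt}
G(i,j)=s\quad\Longrightarrow\quad\gamma_{i,s}-\gamma_{i,t}\ge\gamma_{j,\bar t}-\gamma_{j,\bar s}\quad\text{for all }t.
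\end{equation}
For distinct $u,v\in C$ and states $s,t$, take $w$ with $G(u,w)=s$ and $G(v,w)=t$. Then \eqref{eq:opt} gives
\[
\gamma_{u,s}-\gamma_{u,t}\ \ge\ \gamma_{w,\bar t}-\gamma_{w,\bar s}\ \ge\ \gamma_{v,s}-\gamma_{v,t}.
\]
Exchanging $u$ and $v$ shows that $f(s,t)=\gamma_{u,s}-\gamma_{u,t}$ does not depend on $u\in C$.

By \eqref{eq:res} and (c), every node $i$ has a dyad of every state to the core. So \eqref{eq:opt} gives $\gamma_{i,s}-\gamma_{i,t}\ge f(\bar t,\bar s)$ for all $s,t$, and exchanging $s$ and $t$ shows that equality holds. Taking $i\in C$, we find $f(s,t)=f(\bar t,\bar s)$. Therefore, for all $i\ne j$,
\[
(\gamma_{i,s}+\gamma_{j,\bar s})-(\gamma_{i,t}+\gamma_{j,\bar t})=f(\bar t,\bar s)+f(t,s)=0 .
\]
The contribution of each dyad is thus independent of its state, and the function is constant.
\end{proof}

\subsection{Comparison with the exact counts}

Table~\ref{tab:counts} sets the limits beside the counts of \cite{RPF10} for $n=5$. Five nodes are too few for the asymptotic formulas to be accurate, although the first two proportions, which have the same limit, are already close.

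\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho_{i,j}$ & Statistics & With MLE & Proportion & Limit\\
\hline\hline
$0$ & 225,025 & 7,983 & 0.035 & $e^{-2}\approx0.135$\\
$\rho$ & 349,500 & 12,684 & 0.036 & $e^{-2}\approx0.135$\\
$\rho+\rho_i+\rho_j$ & 583,346 & 0 & 0 & $e^{-12}\approx6.1\times10^{-6}$\\
\hline
\end{tabular}
\end{center}
\caption{The counts of \cite{RPF10} for $n=5$, and the limiting proportions from Theorem~\ref{thm:main}.}
\label{tab:counts}
\end{table}

The zero in the last row has a short explanation. A positive census needs $n\ge5$, and for $n=5$ all its entries would equal $1$, which makes $T_{11}$ odd.

Theorem~\ref{thm:main} also says how often a check for extreme counts misses a nonexistent MLE. With zero or constant reciprocation, this happens for a limiting proportion $\sigma-e^{-2}\approx0.0124$ of all statistics, or about $8.4\%$ of those that pass the check. With edge-dependent reciprocation, the limiting proportion is zero, even among the statistics that pass.

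\end{document}
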